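# Tight Regret Exponents for Bayesian Optimization in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy Bayesian optimization on $[0,1]^d$ when the dimension grows and the horizon is $T=e^{\alpha d+o(d)}$. For smooth product kernels, including the squared exponential kernel, we determine the optimal Bayesian regret up to a factor $e^{o(d)}$ for every $\alpha>0$. The answer is a variational formula over probability measures on $[0,1]$, built from the von Neumann entropy of the one-dimensional kernel. In particular, the number of queries needed to optimize to any fixed accuracy is $e^{Sd+o(d)}$, where $S$ is the entropy of that kernel's eigenvalues. Below this threshold we find the optimal regret up to a factor $1+o(1)$. Thompson sampling attains the optimal exponent for every $\alpha$. For the squared exponential kernel, GP-UCB with its standard confidence parameter is exponentially suboptimal over a range of $\alpha$.

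## 1 Introduction

In Bayesian optimization (BO), an unknown function $f$ on $[0,1]^d$ is drawn from a Gaussian process (GP), and an algorithm tries to maximize it using noisy evaluations at points $x_1,\dots,x_T$. Performance is measured by the *cumulative regret*
$$R_T=\sum_{t=1}^T\Big(\max_x f(x)-f(x_t)\Big).$$
Scarlett (2018) showed that, for smooth kernels and $d=1$, the best possible regret is of order $\sqrt T$ up to a factor $\sqrt{\log T}$. That paper closes with the problem of finding the sharp *joint* dependence on $T$ and $d$. Its upper bound technique would lose at least an exponential factor in $d$, while its lower bound technique gains nothing from the dimension.

This gap contains the basic questions about the curse of dimensionality in BO: how long the regret stays linear, when the $\sqrt T$ behavior begins, and which property of the kernel decides. We answer them for product kernels, with exact exponents.

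### 1.1 Related Work

Srinivas et al. (2010) bounded the regret of GP-UCB through the maximum information gain, and Russo and Van Roy (2014) did the same for Thompson sampling. Localizing the analysis near the maximizer gives regret $\sqrt T$, up to logarithms, for both algorithms (Iwazaki, 2025; Takeno and Iwazaki, 2026). For the squared exponential (SE) kernel, Zheng (2026) obtains expected regret $O(\sqrt T\log\log T)$, together with an $\Omega(\sqrt T)$ lower bound. These localized results fix $d$, and their constants depend on it in an unspecified way.

Wüthrich et al. (2021) compare the value found with the global maximum on very large domains. Singhvi et al. (2026) compute the Bayes regret of linear Gaussian bandits with $T$ proportional to $d$. The average-case complexity of global optimization was studied by Wasilkowski (1992). We know of no earlier determination of its exponent in $d$ for the kernels considered here.

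The closest precedent for our formula concerns approximation. Lifshits and Tulyakova (2006) showed that the entropy of the eigenvalues governs the number of Karhunen–Loève terms needed to approximate a tensor product field in $L^2$. The same count underlies quantum data compression (Schumacher, 1995). Our trade-off function $\Delta$ has the form of the rate region for source coding with a helper (Ahlswede and Körner, 1975), whose classical-quantum strong converse is due to Cheng et al. (2019). Bach (2022) studies the von Neumann entropy of kernels in its own right.

### 1.2 Our Results and Their Implications

Let the kernel be a product of $d$ copies of a one-dimensional kernel $\kappa$. For a probability measure $Q$ on $[0,1]$, the eigenvalues of $\kappa$ as an integral operator on $L^2(Q)$ sum to one. Let $S(Q)$ be their Shannon entropy. Let $U$ be the uniform measure, and let $J(Q)=\mathrm{KL}(Q\|U)$.

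**Main Results (Informal).** *If $d\to\infty$ and $\frac1d\log T\to\alpha\in(0,\infty)$, the smallest expected regret $\mathsf R(T,d)$ satisfies*
$$\frac1d\log \mathsf R(T,d)\ \longrightarrow\ \max\Big\{\frac\alpha2,\ \sup_Q\min\{S(Q),\,\alpha-J(Q)\}\Big\}.\tag{1}$$
*If $\alpha<S(U)$, then $\mathsf R(T,d)\sim\Delta(\alpha)\,T\sqrt{d/\log d}$, where $\Delta(\alpha)>0$ is given by (4) below.*

To read (1), consider the points whose coordinates have empirical distribution $Q$. Learning $f$ on these points costs $e^{dS(Q)}$ queries, and they contain the maximizer with probability $e^{-dJ(Q)}$. An algorithm must either pay to learn them or accept this risk in each of its $T$ rounds.

The results have the following consequences.

- **A sharp threshold.** For $\alpha<S(U)$, the suboptimality of any recommended point diverges. For $\alpha>S(U)$, its expectation can be made exponentially small. For the SE kernel with unit lengthscale, the threshold is numerically about $1.32^d$ queries.
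- **Exponential dependence on $d$ is necessary.** Any bound $C_d\sqrt{T\log T}$ valid for all $T\ge2$ must have $C_d\ge e^{dS(U)/2-o(d)}$.
- **The exponential cost is additive.** Once $\alpha>2\max_QS(Q)$, the optimal regret is $\sqrt T$ up to a polynomial factor in $d$.
- **Standard algorithms separate.** Thompson sampling attains (1). GP-UCB has regret $Te^{-o(d)}$ up to $\alpha=\max_QS(Q)$, which exceeds $S(U)$ for every SE kernel.

The formal statements are Theorem 1 in Section 3 and Theorems 2 and 3 in Section 4.

## 2 Problem Setup

### 2.1 Bayesian Optimization

The domain is $D=[0,1]^d$, and $f$ is a centered GP with kernel $k$. At time $t$, the algorithm selects $x_t\in D$ and receives $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$ is fixed. Let $\mathcal F_t$ be generated by the first $t$ observations and the algorithm's random seed. The posterior mean and variance are $\mu_t(x)$ and $\sigma_t^2(x)$.

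We write $x^*$ for the maximizer, $f^*=f(x^*)$, and $r(x)=f^*-f(x)$. Define $\mathsf R(T,d)=\inf\mathbb E[R_T]$, where the infimum is over algorithms and the expectation includes the prior. The *simple regret* of an $\mathcal F_T$-measurable recommendation $\hat x\in D$ is $r(\hat x)$. Recommending a uniformly chosen past query gives $\mathbb E[r(\hat x)]=\mathbb E[R_T]/T$.

Throughout, $d\to\infty$ and $\frac1d\log T\to\alpha\in(0,\infty)$. The letters $c,C$ denote positive constants independent of $d$. Error terms are uniform over algorithms, and over the regions, types and subspaces introduced below. An event is *negligible* if its probability is at most $e^{-cd\log d}$ for large $d$. The coordinates of $x$ are $x^{(i)}$, and $|\cdot|$ is the Euclidean norm.

### 2.2 Technical Assumptions

**Assumption 1.** The kernel is $k(x,y)=\prod_{i=1}^d\kappa(x^{(i)}-y^{(i)})$, where $\kappa(s)=\mathbb E\cos(\xi s)$ for a fixed symmetric random variable $\xi$. Moreover:

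1. $|\kappa(s)|<1$ for $s\neq0$;
2. $\mathbb E|\xi|^{4+2\gamma}<\infty$ for some $\gamma\in(0,1]$.

This covers the SE kernel with any fixed lengthscale, and products of Matérn-$\nu$ kernels with $\nu>2$. We make no assumptions on the sample path.

Put $\lambda=\mathbb E\xi^2>0$. Choose a feature map $\phi:\mathbb R\to\mathcal H$ with $\langle\phi(s),\phi(s')\rangle=\kappa(s-s')$, and let $\Phi(x)=\bigotimes_i\phi(x^{(i)})$. The map $\Phi$ is isometric to $x\mapsto e^{\mathrm i\langle\boldsymbol\xi,x\rangle}\in L^2$, where $\boldsymbol\xi$ has i.i.d. coordinates distributed as $\xi$. Rosenthal's inequality gives $\mathbb E|\langle\boldsymbol\xi,v\rangle|^{4+2\gamma}\le C|v|^{4+2\gamma}$. Hence, in multilinear operator norms,
$$\|\Phi(x)-\Phi(y)\|^2\le\lambda|x-y|^2,\qquad\|\nabla^2\Phi(x)\|\le C,\qquad\|\nabla^2\Phi(x)-\nabla^2\Phi(y)\|\le C|x-y|^\gamma.\tag{2}$$
We therefore regard $f$ as a stationary field on $\mathbb R^d$ with $C^2$ paths. Its maximizer on $D$ is almost surely unique, since distinct points have correlation below one (Kim and Pollard, 1990, Lemma 2.6). Also,
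$$|\kappa(s)|\le e^{-cs^2}\ \text{ for }|s|\le3,\qquad\kappa(s)\ge e^{-\lambda s^2}\ \text{ for small }|s|.\tag{3}$$

### 2.3 The Entropy of the Kernel

Let $\rho_Q=\int\phi(s)\phi(s)^*\,Q(ds)$, so that $S(Q)=-\operatorname{tr}\rho_Q\log\rho_Q$. Define
$$\Lambda(\alpha)=\sup_Q\min\{S(Q),\alpha-J(Q)\},\qquad\Delta(\alpha)=\inf\Big\{\sum_jw_jJ(Q_j):\sum_jw_jS(Q_j)\le\alpha\Big\}.\tag{4}$$
The infimum is over finite families of measures $Q_j$ with positive weights $w_j$ summing to one.

**Lemma 1.** *The function $S$ is bounded and uniformly continuous in the Wasserstein distance $W_1$. For every $\epsilon>0$ there is $C_\epsilon$ such that $|S(Q)-S(Q')|\le\epsilon+C_\epsilon\mathrm{KL}(Q\|Q')$ for all $Q,Q'$.*

*Proof.* The ordered eigenvalues $a_j$ of $\rho_Q$ are continuous in $Q$, because $\|\rho_Q-\rho_{Q'}\|\le2\sqrt\lambda\,W_1(Q,Q')$. For $s\in[0,1]$, the vector $\phi(s)$ lies within $\sqrt\lambda/N$ of the span of $\phi(1/N),\dots,\phi(1)$. Thus $\sum_{j>N}a_j\le\lambda/N^2$ and $a_j\le Cj^{-3}$. The entropy series therefore converges uniformly on the compact space of measures. The last claim follows from Pinsker's inequality. ∎

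The function $\Delta$ is convex. It is finite for $\alpha>0$, as one sees by taking $Q$ uniform on a short interval, so it is continuous there. Lemma 1 shows that $\Delta(\alpha)>0$ exactly when $\alpha<S(U)$, and that $\Lambda(\alpha)<\alpha$ exactly when $\alpha>S(U)$. Since $\rho_U$ has rank greater than one, $\Lambda(\alpha)\ge\min\{\alpha,S(U)\}>0$.

### 2.4 Cells, Types and the Sample Path

Let $n=\lceil\sqrt d/\log^2d\rceil$, and divide $D$ into $n^d$ closed cubes of side $1/n$, called *cells*. Each has diameter at most $\log^2d$. A *region* is a nonempty union of cells.

Let $m=2n\lceil e^{\log^2d}\rceil$ and $\mathcal L=\{0,\frac1m,\dots,1\}^d$. This grid has $e^{O(d\log^2d)}$ points and contains the cell centers. Every point of a cell is within $d^{-\omega(1)}$ of a grid point in that cell.

The *type* $\tau$ of a cell is the empirical distribution of the coordinates of its center. For any measure $\tau$ on the $n$ interval midpoints, let $\bar\tau$ be the corresponding histogram. Then $J(\bar\tau)=\log n-H(\tau)$, where $H$ is Shannon entropy, and $S(\bar\tau)=S(\tau)+o(1)$. We use three facts about types (see Cover and Thomas, 2006, Chapter 11, for the first two).

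- There are at most $(d+1)^n=e^{o(d)}$ types.
- The region $A_\tau$ of cells of type $\tau$ has volume $e^{-dJ(\bar\tau)+o(d)}$.
- Every fixed $Q$ has *approximating types*, with $S(\tau)\to S(Q)$ and $J(\bar\tau)\le J(Q)+o(1)$. Indeed, binning $Q$ does not increase $J$, and rounding the masses to multiples of $1/d$ changes $H$ by $O(n\log d/d)$. Both steps are $o(1)$ in $W_1$.

The same facts hold within any block of $\Theta(d)$ coordinates.

Let $u$ be the largest solution of
$$e^{u^2/2}=(\lambda u^2/2\pi)^{d/2},\tag{5}$$
and write $u_s=u+sd/u$. Then $u\sim\sqrt{d\log d}$ and $d/u\sim\sqrt{d/\log d}$. The next two lemmas are proved in Appendix A. The first says that, at the precision we need, the maximum over a region depends only on its volume.

**Lemma 2.** *For each fixed $s\in\mathbb R$ and every region $A$,*
$$\mathbb P\Big[\max_Af\ge u_s\Big]\le\operatorname{vol}(A)\,e^{-sd+o(d)},\tag{6}$$
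$$\mathbb P\Big[\max_{A\cap\mathcal L}f<u_s\Big]\le\exp\big(-\operatorname{vol}(A)\,e^{-sd-o(d)}\big)+e^{-cd\log d}.\tag{7}$$

In particular, for each $\epsilon>0$ the event $f^*<u_{-\epsilon}$ is negligible, and $\mathbb P[f^*>u_\epsilon]\to0$. A maximum of unit-variance Gaussians has variance at most one, so $\mathbb Ef^*=u+o(d/u)$. Taking $s=-\epsilon$ in (6) and letting $\epsilon\to0$ gives
$$\mathbb P[x^*\in A]\le\operatorname{vol}(A)\,e^{o(d)}+e^{-cd\log d}.\tag{8}$$

**Lemma 3.** *There is an event $\mathcal G$, determined by $f$ and with negligible complement, on which the following hold:*

1. *$|\nabla f|$ and $\|\nabla^2f\|$ are at most $Cu$ within distance one of $D$.*
2. *There are points $p_1,\dots,p_N\in D$ such that every $x\in D$ with $r(x)\le d^{-4}$ satisfies $\min_j|x-p_j|^2\le r(x)$.*

*Moreover, $\mathbb E[N\mathbf 1_{\mathcal G}]\le1+o(1)$.*

Since $N\ge1$, with probability $1-o(1)$ the event $\mathcal G$ holds with $N=1$. In that case
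$$r(x)\ge d^{-5}|x-x^*|^2\quad\text{for all }x\in D.\tag{9}$$

## 3 Upper Bound

**Theorem 1 (Upper Bound).** *Under Assumption 1:*

*(a) Thompson sampling satisfies $\mathbb E[R_T]\le e^{d\Lambda(\alpha)+o(d)}+d^4\sqrt T$.*

*(b) There is an algorithm with $\mathbb E[R_T]\le(\Delta(\alpha)+o(1))\,T\sqrt{d/\log d}$. It makes non-adaptive queries and then commits to a point $\hat x$ with $\mathbb E[r(\hat x)]\le(\Delta(\alpha)+o(1))\sqrt{d/\log d}$.*

### 3.1 High-Level Description of the Algorithms

Thompson sampling draws a function $f_t$ from the posterior given the first $t-1$ observations and queries its maximizer. It does not use $T$.

The algorithm in (b) fixes a region that is as large as its budget allows it to learn. It queries points of maximal posterior variance in that region until the variance is uniformly small. It then commits to the grid point of the region with the largest posterior mean.

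### 3.2 Auxiliary Lemmas

Let $V\subset\mathcal H^{\otimes d}$ be a finite-dimensional subspace, with orthogonal projection $P_V$. We say that $V$ *touches* a cell if $\|P_V\Phi(x)\|\ge d^{-2}$ for some grid point $x$ of the cell. The following lemma drives both bounds: weak information about one point of a cell can be upgraded cheaply to nearly complete information about the whole cell.

**Lemma 4.** *For every $V$ there is a subspace $V^+$ with $\dim V^+\le e^{o(d)}\dim V$ such that $\operatorname{dist}(\Phi(y),V^+)\le d^{-\omega(1)}$ for every point $y$ of every cell touched by $V$.*

This is an analogue of the blowing-up lemma of Ahlswede, Gács and Körner (1976), and of its quantum version by Osborne and Winter (2009). The use of Chebyshev polynomials is borrowed from quantum many-body theory (e.g., Kuwahara et al., 2017).

*Proof.* Let $\mathcal H_0$ be the span of $\phi(0),\phi(1/m),\dots,\phi(1)$, and let $V_0$ be the projection of $V$ onto $\mathcal H_0^{\otimes d}$. Put $L=\lceil\sqrt d\log^5d\rceil$. Let $V^+$ be spanned by the vectors $Ov$, where $v\in V_0$ and $O$ is an operator on $\mathcal H_0^{\otimes d}$ acting on at most $2L$ factors. Then
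$$\dim V^+\le\binom d{2L}(m+1)^{4L}\dim V=e^{o(d)}\dim V.$$

For a grid point $x$, let $N_x=\sum_i\big(I-\phi(x^{(i)})\phi(x^{(i)})^*\big)$, where the $i$-th term acts on the $i$-th factor. These are commuting projections, so the spectrum of $N_x$ lies in $\{0,\dots,d\}$ and its kernel is spanned by $\Phi(x)$. A rescaled Chebyshev polynomial $q$ of degree $L$ has $q(0)=1$ and $|q|\le2e^{-L/\sqrt d}$ on $[1,d]$. Hence $\|q(N_x)\|\le1$ and
$$\|q(N_x)-\Phi(x)\Phi(x)^*\|\le2e^{-\log^5d}.$$

A touched cell contains a grid point $x$ with $\langle v,\Phi(x)\rangle\ge d^{-2}$ for some $v\in V_0$ of norm at most one. Let $y$ be any grid point of that cell. The vector $q(N_y)q(N_x)v$ lies in $V^+$, and it is within $4e^{-\log^5d}$ of $k(x,y)\langle v,\Phi(x)\rangle\,\Phi(y)$. By (3), the scalar factor is at least $d^{-2}e^{-\lambda\log^4d}$. Dividing by it proves the claim for grid points, and (2) extends it to the whole cell. ∎

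**Lemma 5.** *Split the coordinates into blocks of sizes $d_j$. Let $A$ be the region of cells having a prescribed type $\tau_j$ in each block. There is a subspace of dimension at most $\exp(\sum_jd_jS(\tau_j)+o(d))$ within distance $d^{-\omega(1)}$ of $\Phi(x)$ for all $x\in A$.*

*Proof.* Let $\rho=\bigotimes_j\rho_{\tau_j}^{\otimes d_j}$ and $\Sigma=\sum_jd_jS(\tau_j)=O(d)$. If $x$ is the center of a cell of $A$, then $\Phi(x)$ lies in the range of $\rho$ and $\langle\Phi(x),(-\log\rho)\Phi(x)\rangle=\Sigma$.

Let $V$ be spanned by the eigenvectors of $\rho$ with eigenvalue at least $e^{-\Sigma-1}$, so that $\dim V\le e^{\Sigma+1}$. Markov's inequality gives $\|P_V\Phi(x)\|^2\ge1/(\Sigma+1)$. Thus $V$ touches every cell of $A$, and Lemma 4 applies. ∎

We will use Ky Fan's principle in the following form. If $a_1\ge a_2\ge\cdots$ are the eigenvalues of a finite sum $\sum_t\Phi(x_t)\Phi(x_t)^*$, then for every subspace $V$,
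$$\sum_{j>\dim V}a_j\le\sum_t\operatorname{dist}(\Phi(x_t),V)^2.\tag{10}$$
It gives a version of the usual information gain argument (Srinivas et al., 2010).

**Lemma 6.** *Let $c_\sigma^2=\sigma^2/(2+2\sigma^2)$. For any queries $x_1,\dots,x_T$, any subspace $V$ and any $h\in(0,1]$, at most $Cd\,h^{-2}\dim V$ rounds satisfy both $\sigma_{t-1}(x_t)\ge h$ and $\operatorname{dist}(\Phi(x_t),V)\le c_\sigma h$.*

*Proof.* Let $\mathcal I$ be the set of these rounds. Discarding the other observations can only increase posterior variances. The chain rule for determinants and (10) give
$$\frac{|\mathcal I|h^2}{1+\sigma^2}\le\log\det\Big(I+\sigma^{-2}\sum_{t\in\mathcal I}\Phi(x_t)\Phi(x_t)^*\Big)\le\dim V\cdot\log\Big(1+\frac T{\sigma^2}\Big)+\frac{|\mathcal I|h^2}{2(1+\sigma^2)}.$$
Rearrange, and use $\log T=O(d)$. ∎

### 3.3 Outline of Proof of Theorem 1

The details are in Appendix B. For Thompson sampling, we split the rounds according to whether the posterior standard deviation at the query exceeds an inverse polynomial in $d$.

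The number of uncertain queries in $A_\tau$ has two bounds. Lemmas 5 and 6 give $e^{dS(\bar\tau)+o(d)}$. Since each query has the law of $x^*$, (8) gives $Te^{-dJ(\bar\tau)+o(d)}$ in expectation. The smaller of the two produces $\Lambda(\alpha)$. In the remaining rounds, it suffices to count queries near the points $p_j$ of Lemma 3. There a Taylor expansion reduces the effective dimension to $O(d^2)$.

For part (b), Lemma 5 supplies a learnable region of volume about $e^{-d\Delta(\alpha)}$. Lemma 2 converts this loss of volume into a loss of value.

## 4 Lower Bound

**Theorem 2 (Lower Bound).** *Under Assumption 1, every algorithm satisfies:*

*(a) $\mathbb E[R_T]\ge e^{d\Lambda(\alpha)-o(d)}+d^{-8}\sqrt T$.*

*(b) For each $\epsilon>0$ and any recommendation $\hat x$, we have $r(\hat x)\ge(\Delta(\alpha)-\epsilon)\sqrt{d/\log d}$ with probability $1-o(1)$. In particular, $\mathbb E[R_T]\ge(\Delta(\alpha)-o(1))\,T\sqrt{d/\log d}$.*

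Theorems 1 and 2 together give the main results stated in Section 1.2. The same tools apply to GP-UCB, which queries a maximizer of $\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$. Write $S_{\max}=\max_QS(Q)$.

**Theorem 3 (GP-UCB).** *Suppose that Assumption 1 holds and that $\beta_t\ge(1+c)\,d\log d$ for all $t$ and some $c>0$. With probability $1-o(1)$, GP-UCB has $R_T\ge e^{d\min\{\alpha,S_{\max}\}-o(d)}$. For the SE kernel with any lengthscale, $S_{\max}>S(U)$.*

The condition on $\beta_t$ holds for the choice in Theorem 2 of Srinivas et al. (2010). For $S(U)<\alpha\le S_{\max}$, GP-UCB thus has exponent $\alpha$, whereas the optimal exponent is strictly smaller.

### 4.1 Reduction to Counting Unexplored Cells

At time $T+1$, we reveal $f(\hat x)$ without noise. For $t\le T+1$, the posterior covariance has the form
$$k(x,y)-\langle\Phi(x),\Pi_t\Phi(y)\rangle,\qquad0=\Pi_0\preceq\Pi_1\preceq\dots\preceq I.$$
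Each increment $\Pi_t-\Pi_{t-1}$ is $\mathcal F_{t-1}$-measurable and has rank at most one, hence trace at most one. For $t\le T$ we have $\Pi_t=G_t(G_t+\sigma^2I)^{-1}$, where $G_t=\sum_{i\le t}\Phi(x_i)\Phi(x_i)^*$.

Let $q_t(x)=\langle\Phi(x),\Pi_t\Phi(x)\rangle$. Call a cell *fresh* at time $t$ if $q_t\le d^{-3}$ at all its grid points. Let $V_t$ be spanned by the eigenvectors of $\Pi_t$ with eigenvalue at least $d^{-3}/2$. Since $q_t(x)\le\|P_{V_t}\Phi(x)\|^2+d^{-3}/2$,
$$V_t\text{ touches every cell that is not fresh,}\qquad\dim V_t\le2d^3\operatorname{tr}\Pi_t.\tag{11}$$

Scarlett (2018) observed that small regret confines the queries near the maximizer and thereby limits what they reveal. We use this idea in operator form. When (9) holds, applying (10) to the span of $\Phi(x^*)$ gives
$$\operatorname{tr}\Pi_T\le1+\frac\lambda{\sigma^2}\sum_{t\le T}|x_t-x^*|^2\le1+Cd^5R_T.\tag{12}$$

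### 4.2 Auxiliary Lemmas

On fresh cells, the posterior is essentially the prior. Let $F_A(w)$ be the prior probability that $\max_{A\cap\mathcal L}f\ge w$. Let $\mathcal E_t\in\mathcal F_t$ be the event that $|\mu_t|\le1$ at all grid points of all cells that are fresh at time $t$.

**Lemma 7.** *The events $\mathcal E_0,\dots,\mathcal E_{T+1}$ all hold with probability at least $1-e^{-d^2}$. On $\mathcal E_t$, every $\mathcal F_t$-measurable region $A$ of fresh cells satisfies, for all $w$,*
$$F_A(w+2)-e^{-d^2}\le\mathbb P\Big[\max_{A\cap\mathcal L}f\ge w\,\Big|\,\mathcal F_t\Big]\le F_A(w-2)+e^{-d^2}.$$

*Proof.* Given $\mathcal F_{t-1}$, the increment $\mu_t(x)-\mu_{t-1}(x)$ is centered Gaussian with variance $q_t(x)-q_{t-1}(x)$. So $\exp(\pm d^3\mu_t(x)-d^6q_t(x)/2)$ are martingales. By the maximal inequality, the probability that $|\mu_t(x)|>1$ and $q_t(x)\le d^{-3}$ for some $t$ is at most $2e^{-d^3/2}$. A union bound over $\mathcal L$ proves the first claim.

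Given $\mathcal F_t$, let $g$ be an independent centered GP with covariance $\langle\Phi(x),\Pi_t\Phi(y)\rangle$. Then $f-\mu_t+g$ has the prior law. Another union bound gives $|g|\le1$ on $A\cap\mathcal L$, except with probability $e^{-d^2}$. ∎

The next lemma bounds the number of cells that a subspace can touch.

**Lemma 8.**

*(i) If $\dim V\le e^{\alpha d+o(d)}$, the cells touched by $V$ have total volume at most $e^{-d\Delta(\alpha)+o(d)}$.*

*(ii) If $V$ touches at least half of the cells of type $\tau$, then $\dim V\ge e^{dS(\tau)-o(d)}$.*

### 4.3 Outline of Proof of Theorem 2

The details are in Appendix C, and Theorem 3 is proved in Appendix D.

For part (b), Lemma 8(i) limits the volume of the cells that ever cease to be fresh. Just before a cell does so, its maximum still has essentially its prior law. Adaptivity therefore cannot improve on a fixed region of that volume.

For part (a), suppose the regret is well below $e^{dS(Q)}$. By (12) and Lemma 8(ii), half of the cells of a type approximating $Q$ stay fresh. With posterior probability about $e^{-dJ(Q)}$, one of them contains a value exceeding $f(\hat x)+1$. The $\sqrt T$ term comes from the shift argument of Scarlett (2018).

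### 4.4 Proof of Lemma 8

Let $\mathcal A$ be a nonempty family of touched cells, and let $X$ be the center of a uniformly chosen member. Let $Q_i$ be the conditional law of $X^{(i)}$ given $X^{(1)},\dots,X^{(i-1)}$. Write $\mathsf S$ for von Neumann entropy, and put $\rho=\mathbb E[\Phi(X)\Phi(X)^*]$, an operator on $\mathcal H_0^{\otimes d}$.

By Lemma 4, $\rho$ has trace $d^{-\omega(1)}$ on the orthogonal complement of $V^+$. Its entropy is at most the Shannon entropy of its diagonal in an orthonormal basis adapted to $V^+$. Hence
$$\mathsf S(\rho)\le\log2+\log\dim V^++d^{-\omega(1)}\cdot d\log(m+1)\le\log\dim V+o(d).$$

In the other direction, the conditional entropy $\rho_{12}\mapsto\mathsf S(\rho_{12})-\mathsf S(\rho_1)$ of a bipartite state is concave (Lieb and Ruskai, 1973). For states $\rho_a,\rho_a'$ and probabilities $p_a$, this gives
$$\mathsf S\Big(\sum_ap_a\,\rho_a\otimes\rho'_a\Big)\ge\mathsf S\Big(\sum_ap_a\rho_a\Big)+\sum_ap_a\mathsf S(\rho'_a).$$
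Apply this with $a=X^{(1)}$, then conditionally with $a=X^{(2)}$, and so on. We obtain
$$\sum_{i=1}^d\mathbb E\,S(Q_i)\le\mathsf S(\rho)\le\log\dim V+o(d).\tag{13}$$

For (i), let $\mathcal A$ contain all touched cells. By the chain rule, their total volume is $\exp(-\sum_i\mathbb EJ(\bar Q_i))$. With $i$ chosen uniformly, the measures $\bar Q_i$ form a finite weighted family whose mean entropy is at most $\alpha+o(1)$, by (13). The definition and continuity of $\Delta$ give the claim.

For (ii), let $\mathcal A$ contain the touched cells of type $\tau$. Then
$$\sum_i\mathbb E\,\mathrm{KL}(Q_i\|\tau)=dH(\tau)-\log|\mathcal A|=o(d).$$
Lemma 1 gives $\sum_i\mathbb ES(Q_i)\ge dS(\tau)-o(d)$, and (13) completes the proof. ∎

## 5 Conclusion and Discussion

For smooth product kernels and horizons exponential in the dimension, we have determined the joint dependence of the optimal regret on $T$ and $d$ at the level of exponents. Below the threshold $e^{dS(U)}$, we have also determined the leading constant. Both answers reduce to one-dimensional variational problems.

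The results are asymptotic, and our bounds on the error terms decay slowly. They count queries and do not address computation. We have not optimized the powers of $d$ multiplying $\sqrt T$, and we do not treat horizons that grow faster than exponentially. The proofs use a fixed lengthscale and the product structure, so the isotropic Matérn kernel remains open.

# Supplementary Material

## A Proofs of Lemmas 2 and 3

**The shape of $f$ near high points.** Fix a small $\eta>0$. The constants $C_0,C_1\ge1$ below do not depend on $\eta$. For a cell $B$, let $B^+$ be its closed 1-neighborhood. Let $\mathcal G_B$ be the event that, for all $x,y\in B^+$ and all unit vectors $v$:

- (G1) $f(x)\le(1+\eta^2)u$, $\ |\partial_vf(x)|\le C_0u$, and $|\partial_v^2f(x)|\le C_0u$;
- (G2) $f(x)\pm\eta\big(\partial_v^2f(x)+\lambda f(x)\big)\le(1+C_0\eta^2)u$;
- (G3) $f(x)+f(y)<2(1-\eta^2)u$ whenever $|x-y|\ge C_0\eta$.

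Each condition bounds the supremum of a centered Gaussian process. The variance in (G2) is at most $1+C\eta^2$, because $\partial_v^2f(x)+\lambda f(x)$ is uncorrelated with $f(x)$. By (3), the variance in (G3) is at most $2+2e^{-cC_0^2\eta^2}$. Thus, for $C_0$ large and then $\eta$ small, each threshold is at least $(1+\eta^2)u$ times a constant bounding the standard deviation.

By (2), each process has bounded canonical diameter and covering numbers at most $(C\log^2d/\epsilon)^{Cd}$ at scale $\epsilon$. Dudley's bound gives expected suprema $O(\sqrt{d\log\log d})=o(u)$. The Borell–TIS inequality then yields, for large $d$,
$$\mathbb P[\mathcal G_B^c]\le e^{-(1+\eta^2)u^2/2}\le n^{-d}e^{-\eta^2u^2/2}.\tag{14}$$
In particular, $\bigcap_B\mathcal G_B$ has negligible complement.

Call $x$ *high* if $f(x)\ge(1-\eta^2)u$. On $\mathcal G_B$, any two high points of $B^+$ are within $C_0\eta$ of each other. Suppose $z\in B^+$ lies on a segment between two such points, or within distance $\eta$ of a high critical point in $B^+$. The Hessian bound in (G1) gives $f(z)\ge(1-(1+C_0^3)\eta^2)u$. Substituting into (G2) and using (G1), we get
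$$-\lambda u(1+C_1\eta)I\preceq\nabla^2f(z)\preceq-\lambda u(1-C_1\eta)I.\tag{15}$$

**Upper tail in one cell.** Suppose that $\mathcal G_B$ holds and $\max_Bf\ge u_s$. A maximizer $p$ of $f$ on $B^+$ is within $C_0\eta$ of $B$. It is therefore a high critical point whose $\eta$-ball lies in $B^+$. By (15) and (5),
$$\int_{B^+}e^{uf}\ge e^{uu_s}\int_{|h|\le\eta}e^{-\lambda u^2(1+C_1\eta)|h|^2/2}\,dh\ge\tfrac12e^{u^2/2+sd}(1+C_1\eta)^{-d/2}.$$
Here the ball carries at least half of the Gaussian integral because $d/u^2\to0$.

The left side has expectation $\operatorname{vol}(B^+)e^{u^2/2}$. With $a=d/\log d$,
$$\operatorname{vol}(B^+)\le\int e^{a(1-\operatorname{dist}(x,B)^2)}dx=e^a\big(1/n+\sqrt{\pi/a}\big)^d=n^{-d}e^{o(d)}.$$
Apply Markov's inequality and (14), and let $\eta\to0$ after $d\to\infty$. This gives $\mathbb P[\max_Bf\ge u_s]\le n^{-d}e^{-sd+o(d)}$. A union bound proves (6).

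**Lower bound in one cell.** Let $\theta=(\log d)^{-1/2}$. Let the *core* $B^\circ$ be the cube concentric with $B$ of side $(1-\theta)/n$. Put $b=\sqrt d/\log d$, and let $v_b=e^{-O(d\log\log d)}$ be the volume of a ball of radius $b$. Define
$$\Gamma=\{x\in B^\circ:f(x)\ge u_s,\ |\nabla f(x)|\le b\}.$$
The gradient $\nabla f(x)$ is $N(0,\lambda I)$ and independent of $f(x)$. Hence
$$\mathbb E\operatorname{vol}(\Gamma)=n^{-d}e^{-u^2/2-sd+o(d)}\,v_b\,(2\pi\lambda)^{-d/2}.$$
By the first inequality in (14), the event $\mathcal G_B^c$ contributes a vanishing fraction of this expectation.

On $\mathcal G_B$, (15) shows that any $x,y\in\Gamma$ satisfy
$$\lambda u(1-C_1\eta)|x-y|\le|\nabla f(x)-\nabla f(y)|\le2b.$$
The isodiametric inequality gives $\operatorname{vol}(\Gamma)\le v_b(\lambda u(1-C_1\eta))^{-d}$. Divide the expectation by this bound, use (5), and let $\eta\to0$. We obtain
$$\mathbb P\Big[\max_{B^\circ}f\ge u_s\Big]\ge n^{-d}e^{-sd-o(d)}.\tag{16}$$

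**From one cell to a region.** From now on, $\eta$ is a fixed small constant. Index the cells by integer vectors. An $\ell_1$-ball of radius $\theta d$ in $\mathbb Z^d$ has $e^{o(d)}$ points. We can therefore greedily select $M\ge n^d\operatorname{vol}(A)e^{-o(d)}$ cells of $A$ whose indices are pairwise more than $\theta d$ apart in $\ell_1$.

An index difference of $j$ in one coordinate separates the cores by at least $\theta j/n$ in that coordinate. So the selected cores have pairwise squared distance at least $\theta^3d/n^2\ge\frac14\log^{5/2}d$. By (3), covariances between different selected cores are at most $d^{-3}$.

Let $\zeta_0,\dots,\zeta_M$ be independent standard normals, and let $g_1,\dots,g_M$ be independent copies of $f$. Consider the two processes that equal, on the $j$-th core,
$$f+d^{-3/2}\zeta_j\qquad\text{and}\qquad g_j+d^{-3/2}\zeta_0.$$
Their covariances agree within each core, and those of the first are smaller across cores. By Slepian's inequality, the maximum of the first is stochastically larger.

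Outside a negligible event, $d^{-3/2}|\zeta_j|\le1$ for all $j$, and (G1) gives $\max_Af\le\max_{A\cap\mathcal L}f+1$. Hence
$$\mathbb P\Big[\max_{A\cap\mathcal L}f<u_s\Big]\le\mathbb P\Big[\max_{B^\circ}f\le u_s+3\Big]^M+e^{-cd\log d}.$$
For every $\epsilon>0$, we have $u_s+3<u_{s+\epsilon}$ for large $d$. Thus (16) proves (7), which completes Lemma 2.

**Quadratic growth.** Let $\mathcal G=\bigcap_B\mathcal G_B\cap\{f^*\ge(1-\eta^2)u+1\}$. Its complement is negligible by (14) and (7), and (G1) gives part 1 of Lemma 3.

On $\mathcal G$, all points of $Z=\{x\in D:r(x)\le d^{-4}\}$ are high. Any two are therefore at distance less than $C_0\eta$ or greater than one. So $Z$ splits into $N$ compact clusters at mutual distance greater than one. Let $p_j$ maximize $f$ on the $j$-th cluster.

For $x$ in that cluster, (15) gives $\nabla^2f\preceq-2I$ on the segment $[x,p_j]$. By concavity, the segment lies in $Z$, and hence in the cluster. So $p_j$ maximizes $f$ on the segment, and $r(x)\ge f(p_j)-f(x)\ge|x-p_j|^2$. This is part 2.

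**The number of clusters.** Let $K(a)=\{h\in[-3,3]^d:k(h,0)\ge1-a\}$. By (2) and (3), for a small constant $a_0$, the set $K(a_0)$ contains a ball of constant radius, and $K(2a_0)$ lies in the ball of radius $\frac12$. Their log-volumes thus differ by $O(d)$. By the pigeonhole principle, some $a\in[a_0,2a_0-d^{-2}]$ satisfies
$$\operatorname{vol}K(a+d^{-2})\le(1+O(1/d))\operatorname{vol}K(a).$$

Fix $z\in[-1,2]^d$. If $Z$ meets $z+K(a)$, then the maximizer over $D$ of $f+d^{-2}k(\cdot,z)$ lies in $z+K(a+d^{-2})$. By the Cameron–Martin formula, the law of this shifted process has density $\exp(d^{-2}f(z)-d^{-4}/2)$ with respect to the prior. Splitting according to whether $f(z)\le d$ gives
$$\mathbb P[Z\text{ meets }z+K(a)]\le e^{1/d}\,\mathbb P[x^*\in z+K(a+d^{-2})]+e^{-d^2/3}.$$
Integrate over $z$. On $\mathcal G$, the sets $p_j-K(a)$ are disjoint, so
$$\operatorname{vol}K(a)\cdot\mathbb E[N\mathbf 1_{\mathcal G}]\le e^{1/d}\operatorname{vol}K(a+d^{-2})+3^de^{-d^2/3}.$$
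Since $\operatorname{vol}K(a)\ge e^{-O(d\log d)}$, Lemma 3 follows. ∎

## B Proof of Theorem 1 (Upper Bound)

**Reduction to posterior standard deviations.** Given the first $t-1$ queries and observations, $f_t(x)-f(x)$ is $N(0,2\sigma_{t-1}^2(x))$. We claim that, outside a negligible event,
$$|f_t(x)-f(x)|\le d^2\sigma_{t-1}(x)\quad\text{for all }x\in D\text{ and }t\le T.$$
A union bound gives this, with $d^2/2$ in place of $d^2$, on a $T^{-2}$-net of size $e^{O(d^2)}$. Both $f$ and $f_t$ have the prior law, so they are $Cu$-Lipschitz outside a negligible event. The function $\sigma_{t-1}$ is $\sqrt\lambda$-Lipschitz and at least $\sigma/\sqrt{\sigma^2+T}$. These facts extend the bound from the net to $D$.

Write $s_t=\sigma_{t-1}(x_t)$ and $s_t^*=\sigma_{t-1}(x^*)$. Since $f_t(x_t)\ge f_t(x^*)$, the claim gives $r(x_t)\le d^2(s_t+s_t^*)$. The pair $(s_t,s_t^*)$ is exchangeable, so
$$\mathbb E[s_t+s_t^*]\le4\,\mathbb E[s_t\mathbf 1\{s_t^*\le s_t\}].$$
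Negligible events contribute $o(1)$ to $\mathbb E[R_T]$, by Cauchy–Schwarz and $\mathbb E\max_Dr^2=O(u^2)$. Therefore
$$\mathbb E[R_T]\le4d^2\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{t\le T}s_t\mathbf 1\{r(x_t)\le2d^2s_t\}\Big]+o(1).\tag{17}$$

**Rounds with $s_t\ge d^{-8/\gamma}$.** By Lemmas 5 and 6, at most $e^{dS(\bar\tau)+o(d)}$ such rounds have $x_t\in A_\tau$. Since $x_t$ has the law of $x^*$, (8) also bounds their expected number by $e^{d(\alpha-J(\bar\tau))+o(d)}+o(1)$. The smaller bound is at most $e^{d\Lambda(\alpha)+o(d)}$. There are $e^{o(d)}$ types and $s_t\le1$, so these rounds contribute at most $e^{d\Lambda(\alpha)+o(d)}$ to (17).

**The remaining rounds.** Let $h<d^{-8/\gamma}$ be a power of two. Consider the rounds counted in (17) with $h\le s_t<2h$. They satisfy $r(x_t)\le4d^2h\le d^{-4}$, so Lemma 3 gives $|x_t-p_j|\le2d\sqrt h$ for some $j$.

Let $W_j$ be spanned by $\Phi$ and its first and second partial derivatives at $p_j$. Then $\dim W_j\le3d^2$. By Taylor's theorem and (2),
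$$\operatorname{dist}(\Phi(x_t),W_j)\le C(2d\sqrt h)^{2+\gamma}\le Cd^3h^{\gamma/2}\cdot h\le c_\sigma h.$$
Lemma 6 bounds the number of these rounds by $CNd^3/h^2$. Their sum of $s_t$ is thus at most $2h\min\{T,CNd^3/h^2\}$. Summing over $h$ gives $C\sqrt{Nd^3T}$.

By Lemma 3 and Jensen's inequality, the contribution to (17) is at most $Cd^{7/2}\sqrt T$. This proves (a).

**Proof of (b).** Fix $\epsilon>0$. By continuity of $\Delta$, choose a weighted family with
$$\sum_jw_jS(Q_j)<\alpha,\qquad\sum_jw_jJ(Q_j)\le\Delta(\alpha)+\epsilon.$$
Split the coordinates into blocks of sizes $w_jd+O(1)$, and prescribe in block $j$ a type approximating $Q_j$. The resulting region $A$ has volume at least $e^{-d(\Delta(\alpha)+\epsilon)-o(d)}$. By (7) and the variance bound for Gaussian maxima,
$$\mathbb E\max_{A\cap\mathcal L}f\ge u-(\Delta(\alpha)+2\epsilon)\,d/u-O(1).$$

Query a maximizer of $\sigma_{t-1}$ on $A$ until $\max_A\sigma_t\le1/d$. These queries do not depend on the observations. By Lemmas 5 and 6, their number $t_0$ is at most $Te^{-cd}$. Each has expected regret $\mathbb Ef^*=O(u)$, so their total cost is $o(T)$.

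Now commit to a maximizer $\hat x$ of $\mu_{t_0}$ on $A\cap\mathcal L$. Then
$$\mathbb E\max_{A\cap\mathcal L}f-\mathbb Ef(\hat x)\le\mathbb E\max_{A\cap\mathcal L}(f-\mu_{t_0})\le d^{-1}\sqrt{2\log|\mathcal L|}=o(1).$$
Since $\mathbb Ef^*=u+o(d/u)$, we have $\mathbb E[r(\hat x)]\le(\Delta(\alpha)+2\epsilon+o(1))\,d/u$. Letting $\epsilon\to0$ slowly proves (b). ∎

## C Proof of Theorem 2 (Lower Bound)

**Proof of (b).** We have $\operatorname{tr}\Pi_{T+1}\le T+1$. By (11) and Lemma 8(i), at most $n^de^{-d\Delta(\alpha)+o(d)}$ cells are not fresh at time $T+1$. Any cell containing $\hat x$ is among them, because $q_{T+1}(\hat x)=1$ and $q_{T+1}^{1/2}$ is $\sqrt\lambda$-Lipschitz.

Put $s=-\Delta(\alpha)+\epsilon/3$. Let $\mathcal T_{B,t}$ be the event that the cell $B$ is fresh at time $t$ but not at time $t+1$. This event belongs to $\mathcal F_t$. Lemma 7 and (6) give
$$\mathbb P\Big[\mathcal T_{B,t}\cap\mathcal E_t\cap\Big\{\max_{B\cap\mathcal L}f\ge u_s+2\Big\}\Big]\le\mathbb P[\mathcal T_{B,t}]\cdot n^{-d}e^{-sd+o(d)}.$$
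The sum of $\mathbb P[\mathcal T_{B,t}]$ over $B$ and $t$ is the expected number of cells that are not fresh at the end. So the right sides sum to at most $e^{-\epsilon d/3+o(d)}$.

Using the Lipschitz bound in Lemma 3, we conclude that $f(\hat x)\le u_s+3$ with probability $1-o(1)$. Also $f^*\ge u_{-\epsilon/3}$ with probability $1-o(1)$. This proves the bound on $r(\hat x)$. Taking $\hat x$ to be a uniformly chosen query gives the bound on $\mathbb E[R_T]$.

**The exponential term in (a).** Let $\hat x$ be a uniformly chosen query. Fix $Q$ with $J(Q)<\infty$ and $S(Q)>0$, approximating types $\tau$, and $\epsilon\in(0,S(Q))$. Suppose that $\mathbb E[R_T]\le e^{d(S(Q)-\epsilon)}$.

With probability $1-o(1)$, both (9) and $R_T\le d\,\mathbb E[R_T]$ hold. Then (11) and (12) give $\dim V_{T+1}\le e^{d(S(Q)-\epsilon)+o(d)}$. By Lemma 8(ii), at least half of the cells of type $\tau$ are fresh at time $T+1$.

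Hence the following $\mathcal F_{T+1}$-measurable conditions hold together with probability $1-o(1)$:

- the fresh cells of type $\tau$ form a region $A$ with $\operatorname{vol}(A)\ge\frac12\operatorname{vol}(A_\tau)\ge e^{-dJ(Q)-o(d)}$;
- $\mathcal E_{T+1}$ holds;
- $f(\hat x)\le u_\epsilon$.

Under these conditions, Lemma 7 and (7) give
$$\mathbb P[r(\hat x)\ge1\mid\mathcal F_{T+1}]\ge F_A(u_{2\epsilon})-e^{-d^2}\ge e^{-d(J(Q)+2\epsilon)-o(d)}.$$
Therefore $\mathbb E[R_T]=T\,\mathbb E[r(\hat x)]\ge e^{d(\alpha-J(Q)-2\epsilon)-o(d)}$.

Whether or not the supposition holds, we have shown
$$\tfrac1d\log\mathbb E[R_T]\ge\min\{S(Q),\alpha-J(Q)\}-2\epsilon-o(1).$$
Let $\epsilon\to0$ and take the supremum over $Q$. Since $\Lambda(\alpha)>0$, the restrictions on $Q$ do not change the supremum.

**The square-root term in (a).** Consider the cells for which more than $d/4$ of the coordinate intervals are not contained in $[0.1,0.9]$. By Hoeffding's inequality, their total volume is at most $e^{-cd}$. By (8) and symmetry among coordinates, the first coordinate of $x^*$ lies in $[0.1,0.9]$ with probability at least $\frac34-o(1)$.

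Let $\delta=d^{-1}T^{-1/4}$ and $\tilde f=f(\cdot+\delta e_1)$, which has the same law as $f$. With probability at least $\frac12-o(1)$, both functions satisfy $\mathcal G$, (9), and this condition on the first coordinate. Fix such a pair, and write $\tilde r$ for the regret function of $\tilde f$.

Each maximizer can be shifted by $\pm\delta e_1$ within $D$. So the two maximum values agree, and the maximizer of $\tilde f$ is $x^*-\delta e_1$. Using (9), Lemma 3 and $\partial_1f(x^*)=0$, we get for all $x\in D$
$$r(x)+\tilde r(x)\ge\tfrac12d^{-5}\delta^2,\qquad|f(x)-\tilde f(x)|\le Cu\delta\,(|x-x^*|+\delta).$$

Put $M=d^{-5}\delta^2T/4=d^{-7}\sqrt T/4$, and suppose that the expected regret on $f$ is at most $M/4$. By the chain rule and (9), the KL divergence from the law of the transcript under $f$ to its law under $\tilde f$ is at most
$$Cu^2\delta^2(d^5M+T\delta^2)\le Cu^2d^{-4}=o(1).$$
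The event $\sum_tr(x_t)\le M$ has probability at least $\frac34$ under $f$. By Pinsker's inequality, it has probability at least $\frac12$ under $\tilde f$. On this event, $\sum_t\tilde r(x_t)\ge M$.

In all cases, the expected regrets on $f$ and $\tilde f$ thus sum to at least $M/4$. Averaging over $f$ gives $\mathbb E[R_T]\ge cd^{-7}\sqrt T$. Averaging the two lower bounds proves (a). ∎

## D Proof of Theorem 3 (GP-UCB)

**The regret bound.** We have $\max_x\mu_t(x)\le\mathbb E[f^*\mid\mathcal F_t]$, and the right side is a martingale with variance at most one. By Doob's inequality, $\max_{t,x}\mu_t(x)\le(1+o(1))u$ with probability $1-o(1)$. Assume this event, together with (9) and all the events $\mathcal E_t$.

Suppose first that no cell is fresh at time $T$. Apply Lemma 8(ii) to types approximating a maximizer of $S$. With (11) and (12), this gives $R_T\ge e^{dS_{\max}-o(d)}$.

Otherwise, some cell is fresh throughout. Its grid points have upper confidence bound at least $\beta_t^{1/2}(1-d^{-3})-1$ in round $t$. The selection rule then forces
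$$\sigma_{t-1}(x_t)\ge1-d^{-3}-(1+o(1))\,u\beta_t^{-1/2}\ge c'$$
for all $t$ and a constant $c'>0$. Apply Lemma 6 to the span of $\Phi(x^*)$, and use (2). All but $O(d)$ queries lie at least a constant distance from $x^*$. By (9), $R_T\ge cd^{-5}T$.

**The strict inequality for the SE kernel.** For lengthscale $l$, take
$$\phi(s)=e^{-s^2/2l^2}\Big(\frac{s^j}{l^j\sqrt{j!}}\Big)_{j\ge0}\in\ell^2.$$
This map is entire in $s$, so $\rho_U$ is injective. Let $(a_j,e_j)$ be its ordered eigenpairs. Truncating $\phi$ shows that $a_j\le Ce^{-j}$.

The functions $\psi_j(s)=\langle e_j,\phi(s)\rangle$ are entire, and bounded on compact sets uniformly in $j$. On $[0,1]$ they are uniformly Lipschitz with $\int_0^1\psi_j^2=a_j$, so $|\psi_j|\le Ca_j^{1/3}$ there. The two-constants theorem then gives $|\psi_j|\le Ca_j^{c}$ on any compact subset of $\mathbb C$, with constants depending on the subset. Hence
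$$g(s)=\sum_j\psi_j(s)^2\log(1/a_j)$$
is entire, and $\int_0^1g=S(U)$.

As $s\to\infty$ along the real line, $\sum_j\psi_j(s)^2=1$ while each $\psi_j(s)\to0$. So $g(s)\to\infty$, and by analyticity $g$ is not constant on $[0,1]$.

The quantum relative entropy of $\rho_Q$ with respect to $\rho_U$ equals $\int g\,dQ-S(Q)$. By the data-processing inequality, it is at most $J(Q)$ (see Bach, 2022). Let $Q$ have density $1+\epsilon(g-S(U))$, so that $J(Q)=O(\epsilon^2)$. Then
$$S(Q)\ge S(U)+\epsilon\operatorname{Var}_U(g)-O(\epsilon^2),$$
which exceeds $S(U)$ for small $\epsilon>0$. ∎
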